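# A DIRECT PROOF OF THE MINIMALITY OF THE VALUE FUNCTION IN OPTIMAL CONTROL ON SPACES OF PROBABILITY MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Aussedat and Hermosilla on Mayer problems in $\mathscr P_2(\mathbb R^d)$. The control set is Borel, and the dynamics are autonomous, Lipschitz, convex-valued and upper semicontinuous for a weak topology. The terminal cost is bounded below, weakly lower semicontinuous and possibly infinite. We show that the value function is a viscosity supersolution of the Hamilton-Jacobi-Bellman equation. At positive times, it lies below every supersolution that is bounded below and dominates the cost at the final time. None of these last three restrictions can be dropped. The proof uses proximal aiming to build a trajectory along which the supersolution never exceeds its initial value. It needs no comparison principle, no subsolutions and no approximation of the cost.

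**Key words.** Wasserstein space, optimal control, viscosity supersolutions, proximal aiming

**MSC codes.** 35F21, 35R06, 49L25

## 1. Introduction

We study the control of a population described by a measure in $\mathscr P_2(\mathbb R^d)$, the set of Borel probability measures with finite second moment. Given a control set $U$ and a map $f:\mathscr P_2(\mathbb R^d)\times U\to\mathcal C(\mathbb R^d;\mathbb R^d)$, the state obeys

$$\partial_s\mu_s+\operatorname{div}\big(f[\mu_s,u(s)]\,\mu_s\big)=0,\quad s\in[t,T],\qquad \mu_t=\nu. \tag{1.1}$$

A *trajectory from* $(t,\nu)$ is a curve that is absolutely continuous for the Wasserstein distance $W_2$ and solves (1.1) in the sense of distributions, for some Lebesgue measurable $u:[t,T]\to U$. The value function associated with a cost $\mathfrak J:\mathscr P_2(\mathbb R^d)\to\mathbb R\cup\{+\infty\}$ is

$$V(t,\nu):=\inf\{\mathfrak J(\mu_T)\mid(\mu_s)_s\text{ is a trajectory from }(t,\nu)\},$$

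with $\inf\emptyset=+\infty$. Write $F(\mu):=f[\mu,U]$. The Hamilton-Jacobi-Bellman (HJB) equation is

$$-\partial_tv(t,\mu)+H\big(\mu,D_\mu v(t,\mu)\big)=0,\qquad H(\mu,p):=\sup_{b\in F(\mu)}-p(b), \tag{1.2}$$

where $D_\mu v(t,\mu)(b)$ is the derivative in the direction of the vector field $b$.

Aussedat and Hermosilla [3, Theorems 5.1 and 5.4] characterize $V$ as the smallest viscosity supersolution of (1.2). They work with the following topology, taken from Gigli [11]. Set $\|\mu\|:=W_2(\mu,\delta_0)$. A set is *$\Theta$-closed* if its intersection with every ball $\{\|\mu\|\le R\}$ is narrowly closed.

To our knowledge, their proof is the only one in this generality. It establishes a comparison principle by doubling of variables, shows that continuous costs give continuous value functions that are subsolutions, and then approximates $\mathfrak J$ from below by such costs. It also draws on the theory of continuity inclusions [6] and on estimates for $H$ from [4].

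In finite dimension there is a more direct route, in which a trajectory is constructed from the supersolution itself; see [10] and [8, Chapter 4]. One construction is *proximal aiming* [8]. It descends from the extremal shift of Krasovskii and Subbotin [13], and is combined with inf-convolution in [7]. Volkov [15] and Averboukh and Volkov [5] carried this method to the Wasserstein space. The paper [5] is the closest to our argument: it bounds the value function from above by *continuous* supersolutions. It uses Ekeland's principle and a calculus of proximal $\varepsilon$-subgradients, and its estimates involve a modulus of continuity of the supersolution.

We follow the same method, which is not ours. Three choices make it short and let it reach discontinuous, extended-valued functions.

- Balls are $\Theta$-compact, so the inf-convolution has exact minimizers. The test functions of [3] apply at these points without any subdifferential calculus.
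- The penalty carries a weight $e^{-2Lt}$, a classical device (see, e.g., [14]). It absorbs the error due to the Lipschitz constant of the fields, so no modulus of continuity is needed.
- As in [8], we move along a field that is admissible at the minimizer, rather than at the current state. The dependence of $f$ on the measure then plays no part in the main estimate.

### 1.1. Main contributions and standing assumptions

Define $|b|_{\rm ucc}:=|b(0)|+\sum_n2^{-n}\sup_{|x|\le n}|b(x)|$, and let $\operatorname{dist}$ refer to this norm. We assume the following throughout.

*Hypothesis* 1.1. The cost $\mathfrak J$ is bounded below, $\Theta$-lower semicontinuous and finite somewhere.

*Hypothesis* 1.2. The set $U\subset\mathbb R^\kappa$ is nonempty and Borel, and there is $L>0$ such that the following hold.

- (a) For locally uniform convergence, each map $u\mapsto f[\mu,u]$ is continuous, and each $F(\mu)$ is closed and convex.
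- (b) Each $f[\mu,u]$ is $L$-Lipschitz, $|f[\delta_0,u](0)|\le L$, and $|f[\mu,u]-f[\nu,u]|_{\rm ucc}\le LW_2(\mu,\nu)$.
- (c) If $\mu_n\to\mu$ in $\Theta$, then $\sup_{b\in F(\mu_n)}\operatorname{dist}(b,F(\mu))\to0$.

These conditions follow from [3, Hypotheses 1.2 and 1.3] in the autonomous case, except that [3] leaves the regularity of $U$ unspecified. We use that $U$ is Borel only to select a measurable control, a step that [3] also takes. By (b),

$$|b(0)|\le L(1+\|\mu\|)\qquad\text{for all }b\in F(\mu). \tag{1.3}$$

The main result is Theorem 5.3. It states that $V$ is a supersolution, and that $v\ge V$ for $t>0$ whenever $v$ is a supersolution that is bounded below and satisfies $v(T,\cdot)\ge\mathfrak J$. The lower bound is unnecessary if supersolutions are tested at local minima. The inequality extends to $t=0$ if the initial values of $v$ are limits of values at positive times.

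These qualifications are not in the statement of [3, Theorem 5.4], although its proof uses the terminal inequality and the lower bound. Remark 5.4 shows that the statement is false without them. Under further continuity assumptions on $f$ and $\mathfrak J$, the same argument shows that $V$ is the only bounded viscosity solution (Corollary 5.5).

No result of [3] is used. Section 2 collects standard facts, and Section 3 treats compactness of trajectories. Section 4 contains the main estimate, and Section 5 the proof of the theorem.

## 2. Preliminary material

We write $\mathscr P_2:=\mathscr P_2(\mathbb R^d)$ and $Z:=[0,T]\times\mathscr P_2$, and set

$$\rho^2\big((t,\mu),(s,\sigma)\big):=|t-s|^2+W_2^2(\mu,\sigma).$$

The symbol $\#$ denotes the pushforward. The set of transport plans is $\Gamma(\mu,\sigma)$, and the set of optimal ones is $\Gamma_o(\mu,\sigma)$.

### 2.1. The topology $\Theta$

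A sequence converges in $\Theta$ if and only if it converges narrowly and is bounded in $W_2$ [11, Chapter 2]. We write $\mu_n\xrightarrow{\Theta}\mu$. We use the following elementary facts; see [1, Chapters 5 and 7].

- Closed balls are compact and metrizable for $\Theta$, and $W_2(\mu,\cdot)$ is $\Theta$-lower semicontinuous.
- If $\mu_n\xrightarrow{\Theta}\mu$ and $W_2(\sigma_n,\mu_n)\to0$, then $\sigma_n\xrightarrow{\Theta}\mu$.
- If $\nu_n\xrightarrow{\Theta}\nu$, and continuous maps with $|Y^n(x)|\le K(1+|x|)$ converge locally uniformly to $Y$, then $Y^n\#\nu_n\xrightarrow{\Theta}Y\#\nu$.

Unless stated otherwise, $Z$ carries the product of the usual topology and $\Theta$. The product of a quotient map with the identity of a compact interval is a quotient map [9, Theorem 3.3.17]. Hence a subset of $Z$ is closed as soon as it meets each $[0,T]\times\{\|\mu\|\le R\}$ in a closed set, and semicontinuity on $Z$ can be checked on sequences.

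### 2.2. Directional derivatives

For $g:\mathscr P_2\to\mathbb R$ and $b\in L^2(\sigma;\mathbb R^d)$, let $D_\sigma g(\sigma)(b)$ be the right derivative of $h\mapsto g((\mathrm{Id}+hb)\#\sigma)$ at $0$. In the notation of [3], this is the derivative along $(\mathrm{Id},b)\#\sigma$. By gluing of plans,

$$W_2^2\big(\mu,(\mathrm{Id}+hb)\#\sigma\big)=\inf_{\gamma\in\Gamma(\mu,\sigma)}\int|y+hb(y)-x|^2\,d\gamma(x,y).$$

This is $h^2\|b\|^2_{L^2(\sigma)}$ plus a finite concave function of $h\in\mathbb R$, so the derivative exists. Using an optimal plan as a competitor gives

$$D_\sigma W_2^2(\mu,\sigma)(b)\le2\int\langle b(y),y-x\rangle\,d\gamma(x,y)\qquad\text{for every }\gamma\in\Gamma_o(\mu,\sigma). \tag{2.1}$$

### 2.3. Lipschitz vector fields

Let $\mathcal B_C$ be the set of $L$-Lipschitz fields $b$ with $|b(0)|\le C$. It is convex, and compact for locally uniform convergence by the Arzelà-Ascoli theorem. In particular, each $F(\mu)$ is compact. Note also that $\|b\|_{L^2(\mu)}\le|b(0)|+L\|\mu\|$.

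By dominated convergence, locally uniform convergence in $\mathcal B_C$ implies convergence for $|\cdot|_{\rm ucc}$ and in every $L^2(\mu)$ with $\mu\in\mathscr P_2$. Let $\mathcal H$ be the space $L^2(\mathbb R^d;\mathbb R^d)$ for the standard Gaussian measure. Since $\mathcal B_C$ is compact and injects continuously into $\mathcal H$, its topology is the one induced by $\mathcal H$.

The function $\operatorname{dist}(\cdot,F(\sigma))$ is convex and continuous on $\mathcal B_C$, and vanishes only on $F(\sigma)$. Hypothesis 1.2(c) therefore gives, for any sequence $(b^n)_n$ in $\mathcal B_C$,

$$\sigma_n\xrightarrow{\Theta}\sigma\ \text{ and }\ b^n\in F(\sigma_n)\text{ for large }n\quad\Longrightarrow\quad\bigcap_n\overline{\operatorname{co}}\{b^k\mid k\ge n\}\subset F(\sigma). \tag{2.2}$$

## 3. Trajectories in the Wasserstein space

### 3.1. Representation and bounds

A measurable map $b:[t,T]\to\mathcal B_C$ has a unique *flow*, defined by

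$$Y_s(x)=x+\int_t^sb_r(Y_r(x))\,dr.$$

By Grönwall's inequality, $Y_s$ is $e^{LT}$-Lipschitz, and $|Y_s(x)|+|\partial_sY_s(x)|\le K(1+|x|)$ with $K$ depending only on $C,L,T$. The curve $\mu_s=Y_s\#\nu$ is $W_2$-Lipschitz. It is the only $W_2$-continuous solution of the linear equation $\partial_s\mu_s+\operatorname{div}(b_s\mu_s)=0$ with $\mu_t=\nu$ [1, Lemma 8.1.6 and Proposition 8.1.7].

**Lemma 3.1.** *A curve is a trajectory from $(t,\nu)$ if and only if $\mu_s=Y_s\#\nu$, where $Y$ is the flow of a measurable $b:[t,T]\to\mathcal B_C$, for some $C$, with $b_s\in F(\mu_s)$ for a.e. $s$.*

*Proof.* By (a) and (b), $f$ is continuous on $(\mathscr P_2,W_2)\times U$. Given a trajectory, take $b_s:=f[\mu_s,u(s)]$.

Conversely, we may assume that $b$ is Borel. The set $\{(s,u)\mid f[\mu_s,u]=b_s\}$ is then Borel, and its section at a.e. $s$ is nonempty. Such a set admits a Lebesgue measurable selection by the Jankov-von Neumann theorem [12, Theorem 18.1]. ∎

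**Lemma 3.2.** *Let $b:[t,t')\to\mathcal B_C$ be measurable with flow $Y$, and let $\mu_s=Y_s\#\nu$. Suppose that*

$$|b_s(0)|\le L\Big(2+\max_{t\le r\le s}\|\mu_r\|\Big)\qquad\text{for all }s\in[t,t'). \tag{3.1}$$

*Set $R:=(1+\|\nu\|)e^{2LT}$. Then, for $r,s\in[t,t')$,*

$$1+\|\mu_s\|\le R,\qquad b_s\in\mathcal B_{2LR},\qquad\|b_s\|_{L^2(\mu_s)}\le2LR,\qquad\|Y_s-Y_r\|_{L^2(\nu)}\le2LR|s-r|.$$

*The first and last bounds extend to $t'$ by continuity.*

*Proof.* Let $m(s):=1+\max_{t\le r\le s}\|\mu_r\|$. Then

$$\|b_s\|_{L^2(\mu_s)}\le|b_s(0)|+L\|\mu_s\|\le2Lm(s).$$

Since $\|\mu_s\|=\|Y_s\|_{L^2(\nu)}$, we get $m(s)\le1+\|\nu\|+2L\int_t^sm$. Grönwall's inequality gives $m\le R$, and all four bounds follow. ∎

By (1.3), Lemma 3.2 applies to every trajectory.

### 3.2. The value function and its properties

The next lemma is the classical convergence argument for differential inclusions [2, Section 1.4], carried out in the Hilbert space $\mathcal H$.

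**Lemma 3.3** (Compactness). *Let $b^n:[0,T]\to\mathcal B_C$ be measurable with flows $Y^n$, and let $\nu_n\xrightarrow{\Theta}\nu$. There are a subsequence and a measurable $b:[0,T]\to\mathcal B_C$, with flow $Y$, such that*

$$Y^n_s\#\nu_n\xrightarrow{\Theta}Y_s\#\nu\ \text{ for all }s,\qquad b_s\in\bigcap_n\overline{\operatorname{co}}\{b^k_s\mid k\ge n\}\ \text{ for a.e. }s.$$

*Proof.* Along a subsequence, $Y^n$ converges locally uniformly on $[0,T]\times\mathbb R^d$ to some $Y$, and $b^n$ converges weakly in $L^2(0,T;\mathcal H)$ to some $b$. This gives the first assertion.

By Mazur's lemma, there are convex combinations $c^n$ of $\{b^k\mid k\ge n\}$ such that $c^n_s\to b_s$ in $\mathcal H$ for a.e. $s$. For these $s$, we have $b_s\in\mathcal B_C$ and the convergence is locally uniform. This gives the second assertion.

It remains to see that $Y$ is the flow of $b$. Fix $s$ and $x$. Since the fields are $L$-Lipschitz,

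$$\int_0^sb^n_r(Y_r(x))\,dr=\int_0^sb^n_r(Y^n_r(x))\,dr+o(1)\longrightarrow Y_s(x)-x.$$

The limit is unchanged when $b^n$ is replaced by $c^n$. By dominated convergence, it equals $\int_0^sb_r(Y_r(x))\,dr$. ∎

**Lemma 3.4.** *The function $V$ is bounded below and lower semicontinuous on $Z$. Its defining infimum is attained whenever it is finite.*

*Proof.* The lower bound is that of $\mathfrak J$. Let $(t_n,\nu_n)\to(t,\nu)$, and let $\mu^n$ be a trajectory from $(t_n,\nu_n)$. By Lemma 3.2, the corresponding fields lie in a common $\mathcal B_C$. Extend them by zero on $[0,t_n)$ and apply Lemma 3.3, setting $\mu_s:=Y_s\#\nu$.

The limit field vanishes for a.e. $s<t$, so $\mu_t=\nu$. By (2.2), it belongs to $F(\mu_s)$ for a.e. $s>t$. Thus $\mu$ is a trajectory from $(t,\nu)$, and along the subsequence

$$V(t,\nu)\le\mathfrak J(\mu_T)\le\liminf_n\mathfrak J(\mu^n_T).$$

Nearly optimal $\mu^n$, along a subsequence realizing $\liminf V(t_n,\nu_n)$, give lower semicontinuity. A minimizing sequence with $(t_n,\nu_n)=(t,\nu)$ gives attainment. ∎

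### 3.3. Tangent directions

We use the same averaging argument as [3, 4].

**Lemma 3.5.** *Let $\mu$ be a trajectory from $(t,\nu)$, with $t<T$. There are $\bar b\in F(\nu)$ and $h_n\searrow0$ such that $W_2\big(\mu_{t+h_n},(\mathrm{Id}+h_n\bar b)\#\nu\big)=o(h_n)$.*

*Proof.* The averages $\bar b^h:=h^{-1}\int_t^{t+h}b_s\,ds$ lie in $\mathcal B_{2LR}$, so some sequence $\bar b^{h_n}$ converges to a field $\bar b$. By convexity and Hypothesis 1.2(c), $\operatorname{dist}(\bar b^h,F(\nu))\to0$. Hence $\bar b\in F(\nu)$. Finally,

$$\|Y_{t+h}-\mathrm{Id}-h\bar b^h\|_{L^2(\nu)}\le L\int_t^{t+h}\|Y_s-\mathrm{Id}\|_{L^2(\nu)}\,ds=O(h^2),$$

and $\bar b^{h_n}\to\bar b$ in $L^2(\nu)$. ∎

## 4. The Hamilton-Jacobi equation

### 4.1. Viscosity supersolutions

Following [3], let $\mathscr T_-$ be the set of functions

$$\varphi(t,\mu)=\psi(t)-\sum_{i=1}^N\alpha_iW_2^2(\mu,\nu_i),\qquad\psi\in\mathcal C^1((0,T)),\quad\alpha_i\ge0,\quad\nu_i\in\mathscr P_2.$$

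**Definition 4.1.** A lower semicontinuous function $v:Z\to\mathbb R\cup\{+\infty\}$ is a *supersolution* of (1.2) if

$$-\partial_t\varphi(s,\sigma)+H\big(\sigma,D_\sigma\varphi(s,\sigma)\big)\ge0 \tag{4.1}$$

whenever $\varphi\in\mathscr T_-$ and $v-\varphi$ has a finite global minimum at $(s,\sigma)\in(0,T)\times\mathscr P_2$. It is a *local supersolution* if (4.1) also holds at finite local minima.

The first notion is that of [3, Definition 4.1]. The second covers the case where minima in that definition are understood locally. Since $\Theta$ is coarser than the $W_2$ topology, a lower semicontinuous function that satisfies (4.1) at all $\rho$-local minima is a local supersolution.

### 4.2. The aiming lemma

The following estimate replaces the comparison principle.

**Lemma 4.2.** *Let $(t,\mu)\in Z$ and $c>0$. Suppose that $\varphi:=-c\,\rho^2((t,\mu),\cdot)$ satisfies (4.1) at $z=(s,\sigma)$. Then there is $b\in F(\sigma)$ whose flow $X$, with $X_0=\mathrm{Id}$, satisfies*

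$$e^{-2Lh}\rho^2\big((t+h,X_h\#\mu),z\big)\le\rho^2\big((t,\mu),z\big)+M_hh^2\qquad\text{for }0<h\le T-t,$$

*where $M_h:=1+\|b\|_{L^2(\sigma)}\sup_{0\le r<h}\|b\|_{L^2(X_r\#\mu)}$.*

*Proof.* Fix $\gamma\in\Gamma_o(\mu,\sigma)$. Dividing (4.1) by $2c$ and using (2.1), we obtain

$$s-t+\sup_{b\in F(\sigma)}\int\langle b(y),y-x\rangle\,d\gamma(x,y)\ge0.$$

Since $F(\sigma)$ is compact, some $b\in F(\sigma)$ satisfies

$$t-s+\int\langle b(y),x-y\rangle\,d\gamma\le0. \tag{4.2}$$

Set

$$q(r):=|t+r-s|^2+\int|X_r(x)-y|^2\,d\gamma.$$

Then $q(r)\ge\rho^2((t+r,X_r\#\mu),z)$, with equality at $r=0$. For $0\le r\le h$,

$$\begin{aligned}\tfrac12q'(r)={}&\Big[t-s+\int\langle b(y),x-y\rangle\,d\gamma\Big]+\int\langle b(X_r(x))-b(y),X_r(x)-y\rangle\,d\gamma\\&+\Big[r+\int\langle b(y),X_r(x)-x\rangle\,d\gamma\Big].\end{aligned}$$

The first term is nonpositive by (4.2). The second is at most $Lq(r)$. The third is at most $M_hr$, by the Cauchy-Schwarz inequality. Hence $(e^{-2Lr}q)'\le2M_hr$, and we integrate over $[0,h]$. ∎

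## 5. Characterisation of the value function

### 5.1. General case

**Proposition 5.1.** *The value function satisfies (4.1) at every finite $\rho$-local minimum of $V-\varphi$ in $(0,T)\times\mathscr P_2$, for every $\varphi\in\mathscr T_-$. In particular, it is a local supersolution.*

*Proof.* Let $(t,\nu)$ be such a minimum, and let $\mu$ be an optimal trajectory from it (Lemma 3.4). Then $V(s,\mu_s)\le\mathfrak J(\mu_T)=V(t,\nu)$. Hence $\varphi(t+h,\mu_{t+h})\le\varphi(t,\nu)$ for small $h>0$.

Take $\bar b$ and $h_n$ from Lemma 3.5. As $\varphi$ is locally $W_2$-Lipschitz in the measure, dividing by $h_n$ and passing to the limit gives

$$\partial_t\varphi(t,\nu)+D_\nu\varphi(t,\nu)(\bar b)\le0.$$

This implies (4.1). Lower semicontinuity was proved in Lemma 3.4. ∎

**Proposition 5.2.** *Let $v$ be either a supersolution that is bounded below or a local supersolution. Let $0<t_0<T$, and suppose that $a:=v(t_0,\nu)$ is finite. Then some trajectory from $(t_0,\nu)$ satisfies $v(r,\mu_r)\le a$ for all $r\in[t_0,T]$.*

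*Proof.* Suppose first that $v$ is bounded below. After adding a constant, we may assume $v\ge0$. Set

$$R:=(1+\|\nu\|)e^{2LT},\qquad M:=1+6L^2R^2,\qquad\varepsilon_n:=\big((a+1)e^{2LT}/n\big)^{1/2}.$$

We only consider $n\ge MT^2$ large enough that $\varepsilon_n<\min(1,t_0,T-t_0)$. Define

$$v_n(t,\mu):=\min_{z\in Z}\Big\{v(z)+ne^{-2Lt}\rho^2\big((t,\mu),z\big)\Big\}.$$

The minimum is finite. It is attained because the function in braces is lower semicontinuous and has bounded, hence compact, sublevel sets. If $v_n(t,\mu)\le a+1$, every minimizer $z$ satisfies

$$v(z)\le v_n(t,\mu),\qquad\rho\big((t,\mu),z\big)\le\varepsilon_n. \tag{5.1}$$

**Step 1: aiming.** Divide $[t_0,T-\varepsilon_n]$ into $n^2$ intervals of equal length $h$, with nodes $t_k=t_0+kh$. We construct inductively a piecewise constant field $b^n$ satisfying (3.1), such that the curve $\mu^n$ it drives from $(t_0,\nu)$ satisfies

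$$v_n(t_k,\mu^n_{t_k})\le a+knMh^2. \tag{5.2}$$

For $k\le n^2$, the right-hand side is at most $a+MT^2/n\le a+1$. The case $k=0$ holds because $v_n\le v$.

Suppose the construction is done up to $t_k$, and choose a minimizer $z_k=(s_k,\sigma_k)$ for $v_n(t_k,\mu^n_{t_k})$. By (5.1) and Lemma 3.2,

$$\|\sigma_k\|\le1+\|\mu^n_{t_k}\|\le R.$$

If $k<n^2$, then (5.1) also gives $0<s_k<T$. Since $v$ is a supersolution, Lemma 4.2 applies with $c=ne^{-2Lt_k}$ and provides $b\in F(\sigma_k)$. Set $b^n_r:=b$ on $[t_k,t_{k+1})$.

By (1.3), $|b(0)|\le L(2+\|\mu^n_{t_k}\|)$, so (3.1) still holds. Lemma 3.2 gives $\|b\|_{L^2(\mu^n_r)}\le2LR$ on this interval. Moreover, $\|b\|_{L^2(\sigma_k)}\le L(1+2R)\le3LR$. Thus $M_h\le M$. Using $z_k$ as a competitor, we get

$$\begin{aligned}v_n(t_{k+1},\mu^n_{t_{k+1}})&\le v(z_k)+ne^{-2Lt_k}e^{-2Lh}\rho^2\big((t_{k+1},\mu^n_{t_{k+1}}),z_k\big)\\&\le v_n(t_k,\mu^n_{t_k})+nMh^2.\end{aligned}$$

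This completes the induction.

**Step 2: passing to the limit.** Extend $b^n$ by zero to $[0,T]$, and extend $\mu^n$ accordingly. For $r\in[t_0,T]$, let $(s^n_r,\sigma^n_r):=z_k$, where $t_k$ is the last node not exceeding $r$. By (5.1), (5.2) and Lemma 3.2,

$$s^n_r\to r,\qquad W_2(\sigma^n_r,\mu^n_r)\le\varepsilon_n+2LRh\to0,\qquad v(s^n_r,\sigma^n_r)\le a+MT^2/n.$$

In addition, if $r<T$, then $b^n_r\in F(\sigma^n_r)$ for large $n$.

The fields lie in $\mathcal B_{2LR}$, so Lemma 3.3 gives a subsequence, a limit field $b$ and a limit curve $\mu$, with $\mu_{t_0}=\nu$. For every $r\in[t_0,T]$, we have $\sigma^n_r\xrightarrow{\Theta}\mu_r$. By (2.2), $b_r\in F(\mu_r)$ for a.e. $r\in[t_0,T]$, so $\mu$ is a trajectory by Lemma 3.1. Lower semicontinuity of $v$ gives $v(r,\mu_r)\le a$.

**Step 3: local supersolutions.** Now let $v$ be a local supersolution. Choose a real number $\ell$ strictly below the minimum of $v$ on the compact set $Q:=[0,T]\times\{\|\sigma\|\le R\}$, which contains $(t_0,\nu)$. Run Steps 1 and 2 with $\max(v,\ell)$ in place of $v$.

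The supersolution property was used only at the points $z_k$, after showing that they belong to $Q$. These points lie in the open set $\{v>\ell\}$, where $\max(v,\ell)=v$. They are therefore local minima of $v-\varphi$ for the test functions used, and (4.1) holds there. We obtain $v(r,\mu_r)\le\max(v(r,\mu_r),\ell)\le a$. ∎

**Theorem 5.3.** *Assume Hypotheses 1.1 and 1.2.*

1. *The value function is bounded below, satisfies $V(T,\cdot)=\mathfrak J$, and is a supersolution of (1.2), in the local sense as well.*
2. *Let $v$ be either a supersolution that is bounded below or a local supersolution. If $v(T,\cdot)\ge\mathfrak J$, then $v\ge V$ on $(0,T]\times\mathscr P_2$.*
3. *For such $v$, we also have $v(0,\nu)\ge V(0,\nu)$, provided that $v(t_n,\nu_n)\to v(0,\nu)$ for some sequence $(t_n,\nu_n)\to(0,\nu)$ with $t_n>0$. The function $V$ itself has this property at every $\nu$.*

*Proof.* Item 1 follows from Lemma 3.4 and Proposition 5.1.

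For item 2, we may assume that $0<t<T$ and $v(t,\nu)<+\infty$. The trajectory given by Proposition 5.2 satisfies

$$V(t,\nu)\le\mathfrak J(\mu_T)\le v(T,\mu_T)\le v(t,\nu).$$

For item 3, lower semicontinuity of $V$ and item 2 give $V(0,\nu)\le\liminf V(t_n,\nu_n)\le v(0,\nu)$. Finally, if $V(0,\nu)$ is finite, an optimal trajectory satisfies $V(s,\mu_s)\le V(0,\nu)$. Hence $V(s,\mu_s)\to V(0,\nu)$ as $s\searrow0$, by lower semicontinuity. If $V(0,\nu)=+\infty$, lower semicontinuity shows that any sequence will do. ∎

*Remark* 5.4. The restrictions in Theorem 5.3 cannot be dropped. Take $f=0$ and $\mathfrak J=0$, so that $H=0$ and $V=0$. Each of the following functions is a supersolution, and none is everywhere above $V$.

- The constant $-1$ fails only the terminal inequality.
- The function $v(t,\mu)=-(T-t)\big(\int|x|\,d\mu\big)^3$ is continuous on $Z$ and vanishes at $t=T$, but is not bounded below. It is a supersolution because $v-\varphi$ never has a global minimum, as one sees by taking $\mu=\delta_x$ with $|x|\to\infty$.
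- The function equal to $-1$ at $t=0$ and to $0$ elsewhere is a bounded local supersolution with the correct terminal value.

### 5.2. Continuous and bounded terminal cost

This subsection is not needed for Theorem 5.3. As in [3], an upper semicontinuous $v:Z\to\mathbb R\cup\{-\infty\}$ is a *subsolution* if the reverse of (4.1) holds at the finite maxima of $v-\varphi$ in $(0,T)\times\mathscr P_2$, for all $\varphi\in-\mathscr T_-$. A *viscosity solution* is a subsolution and supersolution that equals $\mathfrak J$ at time $T$.

**Corollary 5.5.** *In addition to Hypothesis 1.2, assume that $\mathfrak J$ is bounded and $\Theta$-continuous. Assume also that, for each $u\in U$, the map $\mu\mapsto f[\mu,u]$ is $\Theta$-continuous and*

$$\sup_x|f[\mu,u](x)-f[\nu,u](x)|\le LW_2(\mu,\nu)\qquad\text{for all }\mu,\nu\in\mathscr P_2. \tag{5.3}$$

*Then $V$ is the only bounded viscosity solution of (1.2).*

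*Proof.* By (5.3), the map $Y\mapsto f[Y\#\nu,u]\circ Y$ is $2L$-Lipschitz on $L^2(\nu)$. The Cauchy-Lipschitz theorem in this space gives exactly one trajectory $\mu^{t,\nu,u}$ for each measurable control. In particular, $V$ is bounded.

*$V$ is a solution.* Fix a control on $[0,T]$ and let $(t_n,\nu_n)\to(t,\nu)$. In the proof of Lemma 3.4, the fields $f[\mu^n_s,u(s)]$ now converge to $f[\mu_s,u(s)]$ for $s>t$, so every limit trajectory is $\mu^{t,\nu,u}$. Thus $(t,\nu)\mapsto\mathfrak J(\mu_T^{t,\nu,u})$ is continuous, and the infimum $V$ is upper semicontinuous.

For constant $u$, concatenation of controls gives $V(t,\nu)\le V(s,\mu_s^{t,\nu,u})$. At a maximum $(t,\nu)$ of $V-\varphi$, Lemma 3.5 for the control set $\{u\}$ then yields $\partial_t\varphi+D_\nu\varphi(f[\nu,u])\ge0$. As $u$ is arbitrary, $V$ is a subsolution.

*Uniqueness.* Let $v$ be a bounded solution and let $t>0$. Theorem 5.3 gives $v(t,\nu)\ge V(t,\nu)$. For each $u\in U$, the function $-v$ is a supersolution for the control set $\{u\}$, which satisfies Hypothesis 1.2. By Proposition 5.2, $v(t,\nu)\le v(s,\mu_s^{t,\nu,u})$ for $s\ge t$. Concatenating, we get $v(t,\nu)\le\mathfrak J(\mu_T^{t,\nu,u})$ for all piecewise constant controls.

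Any measurable control $u$ is an a.e. limit of piecewise constant controls $u_n$ with values in $U$. With $\mu:=\mu^{t,\nu,u}$, Grönwall's inequality in $L^2(\nu)$ and dominated convergence give

$$W_2(\mu_T^{t,\nu,u_n},\mu_T)\le e^{2LT}\int_t^T\big\|f[\mu_s,u_n(s)]-f[\mu_s,u(s)]\big\|_{L^2(\mu_s)}\,ds\to0.$$

Hence $v=V$ for $t>0$. Both functions are continuous, so they also agree at $t=0$. ∎

*Remark* 5.6. The two extra conditions on $f$ are not listed in [3, Hypothesis 1.3]. Condition (5.3) is the form in which the Lipschitz assumption is used in the proof of [3, Proposition 3.4].

The $\Theta$-continuity condition cannot be omitted. Take $d=1$, $U=[0,1]$, the constant fields $f[\mu,u]=u(1-\|\mu\|)_+$, and $\mathfrak J(\mu)=-\int\arctan x\,d\mu$. All the other assumptions hold. The measures $\nu_n=(1-\frac1n)\delta_0+\frac1n\delta_{\sqrt n}$ cannot move, and they converge to $\delta_0$ in $\Theta$. For $t<T$, we have $V(t,\nu_n)\to0>V(t,\delta_0)$, so $V$ is not upper semicontinuous.
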